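\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{2-SUM Seriation within a Polyloglogarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a randomized polynomial time algorithm that approximates 2-SUM, the combinatorial problem behind spectral seriation and ranking, within a factor $(\log\log n)^{O(1)}$ on every nonnegative similarity matrix. The previous guarantee was polylogarithmic. The algorithm rounds the semidefinite relaxation of Blum, Konjevod, Ravi and Vempala. We first decompose its solution into a hierarchy of one-dimensional pieces. We then interleave these pieces so that congestion does not accumulate from one scale to the next. Finally, we repair the rare discontinuities that this creates. The resulting random ordering stretches every pair of points by $(p\log\log n)^{O(1)}$ in $L_p$ norm, so it also approximates $p$-SUM for all $p\ge2$.
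\end{abstract}

\maketitle

\section{Introduction}

We consider the problem of ordering $n$ items so that similar items end up close to each other. Given nonnegative similarities $A_{ij}$, the 2-SUM problem asks for a permutation $\pi$ minimizing $\sum_{i<j}A_{ij}(\pi(i)-\pi(j))^2$. It arose in graph labeling and sparse matrix ordering \cite{JM,BPS} and is NP-hard \cite{GP}. Relaxing $\pi$ to a centered vector of fixed norm gives the Fiedler vector of $A$. Atkins, Boman and Hendrickson \cite{ABH} proved that sorting this vector solves noiseless seriation, and Fogel et al.\ \cite{FJBA} related noiseless seriation to 2-SUM itself. Fogel, d'Aspremont and Vojnovic \cite{FAV} then reduced ranking from pairwise comparisons to seriation, and analyzed the spectral method under random corruption of a true ranking.

These guarantees assume a planted order. Other relaxations and heuristics have been developed for noisier data \cite{FJBA,LW,RSVA}, but much less is known about arbitrary similarities. To our knowledge, the best worst-case guarantee is still that of Blum, Konjevod, Ravi and Vempala \cite{BKRV}. They solve a semidefinite program with spreading constraints in the style of \cite{ENRS} and project the solution on a random line. This loses a factor $O(\log^{3/2}n)$ in the square root of the objective. Published ratios for the neighboring problems are also powers of $\log n$. Minimum linear arrangement, where the exponent $2$ is replaced by $1$, has ratio $O(\sqrt{\log n}\log\log n)$ \cite{RR,CHKR,FL}. Bandwidth has a polylogarithmic ratio \cite{Fei} and no constant one unless $\mathrm P=\mathrm{NP}$ \cite{DFU}.

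Here, we show that 2-SUM can be approximated within $(\log\log n)^{O(1)}$, and that the relaxation of \cite{BKRV} is already this accurate. A random projection pays for each of $\log n$ distance scales, since points from all these scales can land between two neighbors. Our rounding packs the points almost exactly at every scale. Most of each stretch of the ordering is given to a single piece of the instance, which absorbs the fluctuations of the others. The main work is to prove that the others stay light.

Several ingredients are classical. Our bound on random perturbations adapts the moment argument of Feige \cite{Fei}. Cutting along level sets and recursing between them comes from Rao and Richa \cite{RR}. We also use the decompositions of Calder\'on--Zygmund and Whitney, padded partitions \cite{CKR,MN} and McShane's extension formula. As far as we know, the interleaving procedure and its analysis are new.

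Section~\ref{s:results} recalls the relaxation and states the results. Section~\ref{s:strands} builds the decomposition, and Section~\ref{s:schedule} describes the interleaving, which is analyzed in Section~\ref{s:analysis}. Section~\ref{s:repair} completes the proof.

\section{Seriation, Relaxations \& Spread Sets}\label{s:results}

\subsection{The relaxation}
For $p\ge2$, the $p$-SUM problem minimizes $\sum_{i<j}A_{ij}|\pi(i)-\pi(j)|^p$. Following \cite{BKRV}, we relax it to
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{minimize}&\sum_{i<j}A_{ij}\|v_i-v_j\|^p\\[2pt]
\text{subject to}&\sum_{j\in E}\|v_i-v_j\|^2\ge |E|(|E|^2-1)/12\quad\text{for all $i$ and all }E\subseteq\{1,\dots,n\}.
\end{array}
\end{equation}
Every permutation is feasible. The problem is convex in the Gram matrix, and sorting distances gives a separation oracle, so it can be solved to any fixed relative accuracy in polynomial time.

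\begin{definition}
A finite subset $X$ of a Euclidean space is \emph{spread} if, for all $x\in X$ and $r\ge1$, at most $r$ points of $X$ lie within distance $r$ of $x$.
\end{definition}

If $v$ is feasible, the points $4v_i$ are distinct and form a spread set. Indeed, a ball of radius $r$ containing $m$ of them has $m^2\le 1+3r^2/4$, which gives $m\le r$ for $r\geq2$ and $m=1$ for $r<2$.

\subsection{Results}
Throughout, $n\ge16$, and running times count real arithmetic operations.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Given $p\ge2$ and a spread set $X$ of $n$ points, one can sample in expected polynomial time an ordering $\pi:X\to\{1,\dots,n\}$ such that
\[
\big(\E|\pi(x)-\pi(y)|^p\big)^{1/p}\le(p\log\log n)^C\,\|x-y\|\qquad\text{for all }x,y\in X.
\]
\end{theorem}

Summing against $A$ and repeating the experiment gives the approximation guarantee.

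\begin{theorem}\label{th:approx}
2-SUM has a randomized polynomial time $(\log\log n)^{O(1)}$-approximation algorithm, and the same bound holds for the integrality gap of~\eqref{eq:sdp} with $p=2$. For every fixed $p\ge2$, the $p$-th root of the $p$-SUM objective can be approximated within $(p\log\log n)^{O(1)}$.
\end{theorem}

If a graph has bandwidth $b$, the constraints in~\eqref{eq:sdp} can be met with $\|v_i-v_j\|\le b$ on every edge. Markov's inequality with $p=\log(1/\eta)$ then yields the following.

\begin{corollary}
Given a graph of bandwidth $b$ and $0<\eta\le e^{-2}$, one can efficiently sample an ordering in which each edge has length at most $b\,(\log(1/\eta)\log\log n)^{O(1)}$ with probability at least $1-\eta$.
\end{corollary}

\textbf{Limitations.} The exponent $C$ is large and we have not optimized it. The algorithm is not meant to replace the spectral method in practice. The objective in~\eqref{eq:sdp} is not convex in the Gram matrix for $p<2$, so we get no new ratio for minimum linear arrangement.

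\subsection{Sketch of the proof}
\begin{itemize}
\item {\bf Step 1.} Split $X$ recursively into \emph{strands}, which are sets with a Lipschitz real coordinate of bounded density.
\item {\bf Step 2.} View positions in the ordering as time and traverse the strands. At each time one strand, the \emph{leader}, moves fast. The others, the \emph{followers}, move at a fixed slow speed. The leader's speed keeps the total rate constant.
\item {\bf Step 3.} When followers become too heavy, the older ones are cut apart. Show that any given point is very unlikely to suffer this.
\item {\bf Step 4.} Smooth out the discontinuities. This costs a polylogarithmic stretch, but only with tiny probability.
\end{itemize}

\textbf{Notations.} We write $d(x,y)=\|x-y\|$, which exceeds $1$ for distinct points. Absolute constants are denoted by $C$ and may change between occurrences. For a large constant $C_0$, let
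\[
\ell=\log n,\qquad s=\lceil C_0p^2\log\ell\rceil,\qquad B=\lceil\exp(s^3)\rceil .
\]
We assume $s^3\le\ell$ until the last paragraph of Section~\ref{s:repair}, so $B\le n+1$. A quantity is \emph{moderate} if it is $s^{O(1)}$. The symbol $\eps$ stands for any quantity bounded by $B^{-1/2+o(1)}$ as $s\to\infty$. In particular, a sum of $\exp(O(s^2))$ such quantities is again $\eps$.

Level $i\ge0$ has five scales,
\[
S_i=B^{6i-1},\qquad\delta_i=B^{6i},\qquad\Delta_i=B^{6i+1},\qquad W_i=B^{6i+2},\qquad R_i=B^{6i+3},
\]
and we set $\delta_{-1}=1$. The top level $N\le\ell$ is the least one with $\delta_N\ge n$. \emph{Round $i$} leads from level $i$ to level $i-1$. When $i$ is fixed we omit it, and primes refer to level $i-1$. A set of reals, or a measure, has \emph{density $D$ at resolution $\delta$} if every interval $J$ with $|J|\ge\delta$ has mass at most $D|J|$.

\section{Decomposition into Strands}\label{s:strands}

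We start with a perturbation lemma, proved in the Appendix.

\begin{lemma}\label{lem:noise}
Let $P\subseteq X$, $w:P\to[0,\infty)$, $\Lambda\ge3$, and let $m\ge2$ be an integer. For some $\Gamma=(m\log\Lambda)^{O(1)}$, one can sample a function $\xi:P\to\reals$ and at most $\Gamma$ standard Gaussian vectors $\gamma_l$ with the following properties.
\begin{enumerate}
\item[(i)] $|\xi|\le w/4$ and $2|\xi(x)-\xi(y)|\le|w(x)-w(y)|+\max_l|\langle\gamma_l,x-y\rangle|$.
\item[(ii)] Fix $g:P\to\reals$, an interval $J$ with $|J|\ge1$, and $P'\subseteq P$ on which $w\le\Lambda|J|$. Let $Z$ count the $x\in P'$ with $g(x)+\xi(x)\in J$, and let $\mu=\sum_{x\in P'}\min(1,|J|/w(x))$. Then
\[
\E Z\le\Gamma\mu,\qquad \E Z^m\le\Gamma^m(\mu+|J|)^m.
\]
\item[(iii)] Suppose $P'$ is partitioned into cells of diameter at most $\min_{P'}w$, and each cell independently gets one of $q$ colors at random. If $Z$ counts only points of a given color, the bound on $\E Z^m$ holds with $\mu/q$ in place of $\mu$.
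\end{enumerate}
\end{lemma}

At each level, $X$ will be partitioned into \emph{strands}, each with an injective real coordinate $h$. The only strand at level $N$ is $X$. In round $i$, a strand has finitely many disjoint intervals of coordinates called \emph{zones}. Its points outside the zones form its \emph{continuing child}, which keeps the coordinate $h$. The points in each zone are divided among $q$ \emph{fresh children}, which get new coordinates. Children may be empty.

\begin{proposition}\label{prop:strands}
There are moderate numbers $q,D$ and a random hierarchy of strands with the following properties, where $\lambda=1/(1024q)$.
\begin{enumerate}
\item[(S1)] The coordinates of a level-$i$ strand have density $D-1$ at resolution $\delta_{i-1}$.
\item[(S2)] The coordinate $h'$ of a fresh child created in round $i$ satisfies $|h'-h/\lambda|\le2\delta_{i-1}$.
\item[(S3)] Suppose an interval meets three zones of a strand in round $i$. Then at some level $j\ge i$ this strand, traced back through continuing children, had more than $2W_j$ points in the interval.
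\item[(S4)] Two points in a common strand satisfy $|h(x)-h(y)|\le4\ell\,d(x,y)$. For a fixed pair, with probability $1-\eps$, this holds at all levels with $\log B$ in place of $\ell$.
\item[(S5)] Given the hierarchy at levels $i$ and above, each $x$ is \emph{sheltered} in round $i$ with probability $1-\eps$. This means that all points of its strand within distance $W_i$ of $x$ go to the same child, and that $h(x)$ is farther than $S_i$ from the endpoints of all zones.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $i$, fix $B$ partitions of $X$ into cells of diameter at most $R_i/4$, such that each ball of radius $W_i$ is split by at most $C\ell$ of them. By Chernoff's bound, independent samples from Theorem~\ref{th:padded} have this property with probability at least $1/2$. Let $\Gamma$ be given by Lemma~\ref{lem:noise} with $\Lambda=4B^{16}$ and $m=\lceil30\log B\rceil$. Let $q=\lceil C\Gamma\rceil$ with $C$ large.

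A strand $P$ born at level $j$ comes with an injective function $g$ of density $q$ at resolution $\delta_j$. For $P=X$ we take any injective $1$-Lipschitz $g$ with values in $[0,1]$. We now turn $g$ into $h$.

\emph{The crowded set.} Let $O$ be the union of the open intervals $J$ with $|J|\ge1$ that contain more than $12q|J|$ values of $g$. These intervals are shorter than $\delta_j$. Any compact subset of $O$ is covered by some of them with multiplicity at most two. Hence $O$ occupies at most half of any interval of length $\delta_j$, and each component $I$ of $O$ contains at least $|I|$ values of $g$. Put $w(u)=\operatorname{dist}(u,\reals\setminus O)$.

\emph{Perturbation.} On each component, apply Lemma~\ref{lem:noise} with the function $w\circ g$. Let $\tilde g=g+\xi$, with $\xi=0$ outside $O$. Points stay in their component, and their value of $w$ changes by a factor in $[3/4,5/4]$. Separately for each component, color the cells of all the partitions at random with $q$ colors.

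For $\rho=1,2,4,\dots$, cover the part of the component where $\rho\le w<2\rho$ by $O(B^{16})$ grid intervals $J$ of length $\max(1,\rho/B^{16})$. A point landing in this part belongs to $P'=\{\rho/2\le w\circ g\le4\rho\}$. The endpoints of the component are outside $O$, so $|P'|\le Cq\rho$ and $\mu\le Cq|J|$. We require that each $J$ receive
\begin{itemize}
\item at most $C\Gamma q|J|$ points of $P'$, and
\item at most $C\Gamma|J|$ points of $P'$ of each color, for each partition of each level $i$ with $R_i\le2\rho$.
\end{itemize}
There are at most $B^{18}$ requirements. Each fails with probability at most $e^{-m}$, by Markov's inequality. We also require $|\langle\gamma_l,x-y\rangle|\le\ell\,d(x,y)$ for all $l,x,y$. All of this holds with probability at least $1/2$, and we resample the component until it does.

The intervals $J$ have bounded overlap, and the points with $w\circ\tilde g<1$ have density $Cq$ at resolution $1$. Since $R_{i+1}\le B^{15}\delta_{i-1}$, the points with $w\circ\tilde g\le2R_{i+1}$ have $\tilde g$-density $C\Gamma q$ at resolution $\delta_{i-1}$. Among them, those with $w\circ\tilde g>R_i$ and a given level-$i$ color have density $C\Gamma$.

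\emph{Compression.} Let $\varphi$ be an increasing piecewise linear map that fixes $\delta_j\mathbb Z$, has slope $\lambda/2$ on $O$, and has slope in $[1,2]$ elsewhere. It exists because $O$ fills at most half of each grid interval. Set $h=\varphi\circ\tilde g$. Then $|h-g|\le2\delta_j$.

\emph{Children.} In round $i$, draw $U_i$ uniformly in $[1,2]$ and pick one of the $B$ partitions uniformly. The zones are the images under $\varphi$ of the intervals $\{w>U_iR_i\}$, so there is at most one per component. The points still present in a zone are split by color. A fresh child receives the function $g=h/\lambda$. This is $\tilde g/2$ plus a constant, so it has density $C\Gamma\le q$ at resolution $\delta_{i-1}$, as required. The continuing child keeps $O$, $h$ and the colorings.

Properties (S1) and (S2) follow, with $D=C\Gamma q/\lambda$. In (S3), the interval contains the image of the whole middle component $I$. Let $j\ge i$ be the largest level with $|I|\ge2R_j$. It is below the level of birth, and no point of $I$ has left the strand at level $j$. There are at least $|I|>2W_j$ such points.

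For (S4), let $d_*$ bound $d(x,y)$ and all $|\langle\gamma_l,x-y\rangle|$ over the at most $N+1$ components containing both points. If $|g(x)-g(y)|\le d_*$, then $|\tilde g(x)-\tilde g(y)|\le2d_*$ by Lemma~\ref{lem:noise}(i). When the points do not share a component, we use here that $w(g(x))+w(g(y))\le|g(x)-g(y)|$. So $|h(x)-h(y)|\le4d_*$, and the bound on $g$ passes to fresh children. Resampling at most doubles Gaussian tail probabilities, which gives (S4).

Finally, $x$ is sheltered unless its ball is split by the chosen partition or $|w(\tilde g(x))-U_iR_i|\le2\ell W_i$. Both events have probability $O(\ell/B)$.
\end{proof}

\section{The Scheduling Algorithm}\label{s:schedule}

We now assign a time $T(x)$ to each point. We use three further moderate numbers,
\[
Q_0=10^4qD,\qquad Q=CQ_0\,s\log B,\qquad K=CQ,
\]
where each constant is sufficiently large.

\subsection{Windows}
A \emph{segment} consists of a strand and an interval $[a,b)$ of coordinates. It carries a measure on $[a,b)$, made of a unit mass for each point of the strand there and a \emph{dummy} part with Lebesgue density at most $(N+1)/B$. By (S1), this measure has density $D$ at resolution $\delta_{i-1}$. The \emph{rank} of a coordinate $u$ is the mass of $[a,u)$. We convert ranks back to coordinates by quantiles, which changes a rank by at most one.

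The \emph{load} of a level-$i$ strand $P$ at a coordinate $u$ is
\[
\frac1{2\delta_i}\,\#\{z\in P:|h(z)-u|\le\delta_i\}\ \le\ D .
\]

\begin{definition}
A level-$i$ \emph{window} is a time interval $I$ with $W_i\le|I|\le2W_i$, together with segments from distinct strands whose total mass is within $2$ of $\kappa_i|I|$, where $\kappa_i=1-(i+1)/B$. One segment is the \emph{leader}. The others are \emph{followers}, and their intervals have length $|I|/K$. Each follower is \emph{young} or \emph{old}, and has a \emph{generation} in $\{0,\dots,s\}$.
\end{definition}

Inside a window we count time from its left end. A follower $f$ sits at coordinate $a_f+t/K$ at time $t$, and its load at time $t$ is taken there. The \emph{peak load} of a family of followers is the supremum over $I$ of their total load. We maintain the following invariant:
\begin{equation}\label{eq:inv}
\text{young peak load}\le13Q,\qquad\text{old peak load}\le1300Q,\qquad\#\text{segments}\le e^{O(s^2)}.
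\end{equation}
Paths of speed $1/K$ with total load at most $K/1000$ pass mass at most $u/100$ in any time span $u\ge K\delta$. We call this the \emph{rate bound}. Define
\[
\bar y(t)=\kappa t-(\text{mass passed by the followers up to time }t).
\]
By the rate bound,
\begin{equation}\label{eq:rate}
0.9u\le\bar y(t+u)-\bar y(t)\le u\qquad\text{for }u\ge K\delta .
\end{equation}
The \emph{nominal time} of a coordinate $u$ in a follower is $K(u-a_f)$. In the leader, it is the first time at which $\bar y$ reaches the rank of $u$, or $|I|$ if there is none. In any segment, the nominal times of $u$ and $v$ differ by at most $K|u-v|+CK\delta$. The endpoints of the segment have nominal times within $CK\delta$ of the ends of $I$, and its interval has length at least $|I|/K$.

We start with a single window of length $W_N$ and no followers. Its leader is $X$, on an interval centered at $0$ and filled to the required mass with dummy density $1/B$.

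\subsection{One round}
A window of level $i\ge1$ is refined as follows.

\smallskip\noindent\textbf{(a) Condemn.} If the young peak load exceeds $Q$, or the old peak load exceeds $100Q$, all old followers become \emph{condemned}. In the first case, the young followers then become old.

\smallskip\noindent\textbf{(b) Shift and slice.} Draw independent uniform shifts $\zeta_f\in[-\delta,\delta]$ and $\zeta_0\in[-\Delta,\Delta]$. Follower $f$ now moves along $p_f(t)=a_f+t/K+\zeta_f$, and the leader is at rank
\[
y(t)=\kappa t-\sum_f\operatorname{rank}(p_f(t))+\zeta_0 .
\]
Note that $|y-\bar y-\zeta_0|\le K\delta/2$. Take a uniformly shifted grid of step $S$. Its intervals inside $[2\Delta,|I|-2\Delta]$ are the \emph{slices}, and the two remaining parts of $I$ are the \emph{margins}. During a slice $[t_0,t_1)$, each segment traverses a \emph{piece} $[\alpha,\beta)$ of its interval.

\smallskip\noindent\textbf{(c) Pass to children.} In each slice, the continuing child of a segment gets the interval $[\alpha,\beta)$ with its dummy mass. Each fresh child of a zone within distance $\delta'$ of the piece gets $[\alpha/\lambda,\beta/\lambda)$.

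Continuing children of uncondemned followers are \emph{passengers}, and their \emph{track} is $p_f$. All other children are \emph{entrants}. An entrant with interval $[\alpha_e,\beta_e)$ has an \emph{early track} and a \emph{late track},
\[
\alpha_e+(t-t_0)/K\qquad\text{and}\qquad\beta_e-(t_1-t)/K .
\]
Children of the leader are young and have generation $0$. Other children inherit their parent's age and generation, and the generation increases by one for a fresh child. An entrant is \emph{cut} if its parent is condemned or its generation exceeds $s$.

\smallskip\noindent\textbf{(d) Test.} Consider the young, old and condemned followers separately, and let $L$ be the peak load of the class. Add up the loads of their children on all tracks, and their own loads along $p_f$ computed with $\delta'$ in place of $\delta$. If this sum exceeds $12L+Q/2$ at some time in some slice, go back to (b).

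The test does not involve the leader. Once it is passed, the rate bound holds for the paths $p_f$ and for all tracks, over spans $u\ge K\delta'$. In particular, $y$ increases by at least $0.9S$ over each slice, so the leader's pieces are well defined.

\smallskip\noindent\textbf{(e) Take turns.} A slice is \emph{quiet} if the leader has no fresh children in it. Number the entrants $1,\dots,E$. In a quiet slice, the leader's continuing child comes first. Otherwise a uniformly random fresh child of the leader comes first. From here on, the early and late tracks of a cut entrant are replaced by the constants $\alpha_e$ and $\beta_e$.

Entrant $e$ follows its early track, then leads during a \emph{turn} $[\tau_{e-1},\tau_e)$, then follows its late track. We add dummy density $1/B$ on a length $S/B$ at both ends of the interval that it covers in its turn. There is one exception: at the far end of the first turn, this length is uniform in $[S/B,2S/B]$. Let $\iota_e$ be the dummy mass added for the first $e$ turns.

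Let $n_e(t)$ be the total mass, without this new dummy mass, between the left ends of the children's intervals and their tracks at time $t$. Here entrants $1,\dots,e$ use late tracks and the others use early tracks. Set $\tau_0=t_0$ and
\begin{equation}\label{eq:turn}
\tau_e=\inf\{t\ge t_0:\ \kappa'(t-t_0)\ge n_e(t)+\iota_e\}.
\end{equation}
A last turn $[\tau_E,t_1)$ is led by an artificial empty strand with dummy density $1/B$. In a turn starting at $\tau$, the leader is at rank
\[
Y(t)=\kappa'(t-\tau)-(\text{mass passed by the others during }[\tau,t)),
\]
counted from its position at time $\tau$.

\smallskip\noindent\textbf{(f) Form windows.} Take a new uniformly shifted grid of step $W'$. Divide each turn at the grid points lying at least $W'$ from both its ends. Each part is a window of level $i-1$. Its leader is the leader of the turn, and its followers are the passengers and the other uncut entrants.

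\smallskip
The $O(\Delta)$ points left out of the slices on each side get evenly spaced times $T$ in the corresponding margin. A point reaching level $0$ gets its nominal time there. All values of $T$ refer to the clock of the top window. We refine only windows that contain points, so each level costs $nB^{O(1)}$ operations in expectation, up to a polynomial factor.

\subsection{Basic properties}
We will use \emph{weighted} loads, in which each point counts with a weight in $[0,1]$.

\begin{lemma}\label{lem:shift}
Fix the slice grid and weights on a follower $f$. Write its weighted load at time $t$, before the shift, as $H^c+H^z$, where $H^z$ comes from points in zones. Consider a slice and a time $t'$, both within $3S$ of $t$. At time $t'$, the expected weighted load of the continuing child along $p_f$ is at most $H^c+\eps$. That of all fresh children on their early tracks is at most $\lambda H^z+\eps$, and likewise for late tracks.
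\end{lemma}

\begin{proof}
A given point is counted, with factor $1/(2\delta')$, only if $\zeta_f$ lies in an interval of length $2\delta'$ in the first case and $2\lambda\delta'$ in the second. It can be counted only if its coordinate is within $\delta+S$ of $a_f+t/K$. At most $2DS$ such points are farther than $\delta$.
\end{proof}

\begin{lemma}\label{lem:valid}
The test fails with probability $\eps$, even if the shift of one follower is fixed. The round produces windows satisfying~\eqref{eq:inv}.
\end{lemma}

\begin{proof}
Successive segments of a continuing strand are nested, so by (S3) each segment meets at most two zones. Given the grid, the followers therefore contribute independent terms in $[0,Q_0]$ to the sum in (d). By the computation in Lemma~\ref{lem:shift}, the sum has mean at most $3L+\eps$. By Chernoff's bound, it exceeds $6L+CQ_0\log B$ with probability at most $B^{-10}$. A load at an intermediate time is at most the sum of the loads at two surrounding times at most $K\delta'$ apart. So it suffices to check $O(B^8)$ times, which proves the first claim.

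The pieces in a slice have total mass within $2$ of $\kappa S$. By (S1) and (S2), passing to children changes this by at most $CD\delta'$ per child. Also $\iota_E\le3ES/B^2$, while $(\kappa'-\kappa)S=S/B$. Hence $\tau_E\le t_1-S/(2B)$.

Every entrant has an interval of length at least $S/K$, so $n_e$ is nondecreasing in $e$. It is also nondecreasing and left-continuous in $t$, so equality holds in~\eqref{eq:turn} at $\tau_e$. It follows that every turn is longer than $S/B^2=BW'$, and that $Y$ ends each turn at exactly the mass that its leader has to cover. Since $Y$ satisfies~\eqref{eq:rate} with $\delta'$, the new windows have the right lengths and masses.

After (a), the young and old peak loads are at most $Q$ and $100Q$. The leader's children add at most $Q_0$ to the young load, so the test gives the load bounds in~\eqref{eq:inv}. Finally, a follower is determined by the round in which its line left a leader, the at most $s$ later rounds in which it passed to a fresh child, and the children chosen in those rounds. So there are at most $(CqN)^{s+1}=e^{O(s^2)}$ followers.
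\end{proof}

We now record where two distinct points $y,z$ get separated. Follow them as long as they share a segment. In round $i$, the first of the following cases that applies defines their \emph{break scale} $\sigma(y,z)$:
\begin{itemize}
\item $W_i$, if they go to different children;
\item $\Delta_i$, if one of them is placed in a margin;
\item $S_i$, if their child is cut and they lie in different slices;
\item $\Delta_{i-1}$, if they go to different windows.
\end{itemize}
If they reach level $0$ together, set $\sigma(y,z)=0$. Let $d^*(y,z)$ be the maximum of $d(y,z)$ and of $|h(y)-h(z)|$ over their common strands.

\begin{lemma}\label{lem:T}
The values of $T$ have density $CK$ at resolution $1$. The time $T(x)$ is within $C\Delta_i$ of the nominal time of $x$ at level $i$. For an absolute constant $C_2$,
\begin{equation}\label{eq:break}
|T(y)-T(z)|\le CKd^*(y,z)+C_2\,\sigma(y,z).
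\end{equation}
\end{lemma}

\begin{proof}
Margins and level-$0$ windows are disjoint, so the first claim follows from the rate bound. The second follows from~\eqref{eq:rate} and the sizes of the shifts.

For~\eqref{eq:break}, in the first case the points share a window of length at most $2W_i$. In the second case, and when $\sigma=0$, compare their nominal times in their last common segment. In the third case, their coordinate advances by at least $S_i/K$ in each slice between them. In the fourth case, it advances by at least $|I|/K$ in each window $I$ between them, and we compare each nominal time with the appropriate end of its own window.
\end{proof}

\section{Analysis of the Schedule}\label{s:analysis}

Call $x$ \emph{central} at level $i$ if its nominal time is at least $K\Delta_i$ from both ends of its window. Every point is central at level $N$, and a central point is not placed in a margin in the next round. Call $x$ \emph{good} if it is always sheltered, always central, and never belongs to a cut entrant.

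\begin{proposition}\label{prop:good}
Each point is good with probability at least $1-Ne^{-s}-\eps$.
\end{proposition}

In this section we condition on the strands. We also ignore resampling in (d), and stop the process if the test fails in a window of $x$. By Lemma~\ref{lem:valid}, this changes probabilities by $\eps$.

\subsection{Staying away from the ends}

\begin{lemma}\label{lem:central}
Suppose $x$ is central at level $i$. The probability that it is neither in a cut entrant nor central at level $i-1$ is $\eps$.
\end{lemma}

\begin{proof}
The new nominal time of $x$ is determined up to $CK\delta'$ before the grid in (f) is drawn. So a point of this grid comes too close with probability $O(K/B)$.

Suppose instead that $x$ is too close to the end of a turn. We claim that one of its tracks, extended linearly, passes through $h'(x)$ within time $3K^2W'$ of that end. This is clear if $x$ is in a follower. If it is in the leader, its rank is within $3K\Delta'$ of the end. The added dummy mass then puts its coordinate within $3KB\Delta'=3KW'$ of the track, which proves the claim.

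The times at which the tracks pass through $h'(x)$ do not depend on the random dummy length in (e). Raising $\iota_1$ by $u$ raises each of $\tau_1,\dots,\tau_E$ by at least $u$, and $\iota_1$ is uniform on an interval of length $BW'$. So these ends are responsible with probability $O(EK^2/B)$.

If the end is $t_0$ or $t_1$, then $h(x)$ is within $4KW'$ of an endpoint of its parent's piece. Given the shifts, (S1) and the rate bound confine a point of the slice grid to an interval of length $O(K^2W')$. This has probability $O(K^2/B^3)$.
\end{proof}

\subsection{A potential for the leader}
Leaders may shed followers in every round, and we must show that few of them survive until a given level $r$. The reason is that a leader which sheds long-lived mass has a comparable chance of becoming long-lived itself, and then it stops shedding.

Fix $r$ and let $c=1/(128q)$, so that $\lambda=c/8$. At level $i\ge r$, give a point the weight $\omega=c^\nu$, where $\nu$ is the number of rounds among $i,i-1,\dots,r+1$ in which it passes to a fresh child. Passing to a fresh child multiplies the weight by $1/c$, and all weights equal $1$ at level $r$.

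Consider a window with one \emph{marked} follower, and a time $t$. Let $L$ be the total unweighted load of the unmarked followers at time $t$. Set
\[
F=\frac1{2\Delta}\sum_{\substack{z\text{ in the leader}\\|\operatorname{rank}(z)-\bar y(t)|\le\Delta}}\omega(z),\qquad\Phi=F\Big(1-\frac{20L}K\Big).
\]
Then $F/2\le\Phi\le F\le2$.

\begin{lemma}\label{lem:drift}
Suppose nothing is condemned and $t$ is at least $10\Delta$ from the ends of the window. Fix the shift of the marked follower, and suppose it has no zone within distance $S$ of its shifted position at time $t$. Fix $t'$ with $|t'-t|\le S$. Let $\Phi'$ be the potential at time $t'$ in the new window containing $t'$, where the mark passes to the continuing child. Let $b$ be the weighted load at $t'$ of those followers of the new window that are children of the former leader. Then
\[
\E b\le Q_0(\E\Phi'-\Phi)+\eps .
\]
\end{lemma}

\begin{proof}
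Write $F=F^c+F^z$ and $L=L^c+L^z$, separating the points in zones as before. We prove
\begin{align}
\E\Phi'&\ge\Phi+F^z+F^cL^z/K-\eps,\label{eq:gain}\\
\E b&\le3D\,\big(F^z/c+6F^cL^z/K\big)+\eps,\label{eq:loss}
\end{align}
which imply the lemma. All variables are moderately bounded, so events of probability $\eps$ may be ignored. This covers a failed test, and a grid point in (f) falling within $2\Delta'$ of $t'$. We may also ignore $O(K\delta)$ points of the leader. This covers those whose rank is within $2K\delta$ of $\bar y(t)\pm\Delta$, and the continuing points within rank distance $3S$ of one of the at most two zones. Let $[t_0,t_1)$ be the slice containing $t'$.

\emph{Quiet slices.} Let $Z$ count the points in zones of the followers $f$ with coordinates in the range $[p_f(t'-S)-\delta',\,p_f(t'+S)+\delta']$. Then $\E Z\le3SL^z/K+\eps S$. Define the event
\[
\mathcal G=\big\{t'-t_0\ge S/\sqrt B,\quad t_1-t'\ge2Z+S/\sqrt B\big\}.
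\]
It is independent of $\zeta_0$. Since $Z$ is independent of the grid, $\mathcal G$ fails with probability at most $6L^z/K+\eps$.

In a quiet slice, the mass left after the first turn consists of at most $Z$ fresh points and of mass passed along tracks. So~\eqref{eq:turn} and the rate bound give $t_1-\tau_1\le2Z+4S/B$. On $\mathcal G$, the time $t'$ thus lies in the first turn, away from the added dummy mass. The leader's position then has rank $y(t_0)+Y(t')-S/B^2+O(1)$ in the parent segment. Up to the $O(1)$ term, this is $\zeta_0$ plus a quantity that does not depend on $\zeta_0$ and lies within $K\delta$ of $\bar y(t)$.

Conversely, if this expression is within $\Delta'$ of the rank of a continuing point that we have not ignored, then the slice is quiet. So on $\mathcal G$, the average over $\zeta_0$ of $F'\mathbf 1_{\text{quiet}}$ is at least $F^c-\eps$. In the first turn of a quiet slice, $L'$ comes from passengers and from early tracks of children of followers. It does not depend on $\zeta_0$, and Lemma~\ref{lem:shift} bounds its mean by $L^c+\lambda L^z+\eps$. Therefore
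\begin{equation}\label{eq:quiet}
\E[\Phi';\text{quiet}]\ge F^c\Big(1-\frac{6L^z+20L^c+20\lambda L^z}K\Big)-\eps\ge F^c\Big(1-\frac{20L}K+\frac{L^z}K\Big)-\eps .
\end{equation}

\emph{Other slices.} Put $u=t'-t_0$ and $y_0=y(t_0)$, and consider the starting positions $p_f(t_0)$ of the unmarked followers. Given $u$, these positions are independent and uniform on intervals of length $2\delta$, which move by at most $S$ as $u$ varies. Given all of them, $y_0$ is uniform on an interval of length $2\Delta$ centered within $K\delta$ of $\bar y(t)$. Up to total variation $\eps$, we may therefore take $u$, $y_0$ and the starting positions to be independent, with $u$ uniform on $[0,S]$ and $y_0$ uniform on $[\bar y(t)-\Delta,\bar y(t)+\Delta]$.

Fix $y_0$, the starting positions and a fresh child $e$ of the leader. Let $Y_e(u)$ be $\kappa'u$ minus the mass that all other children pass during $[t'-u,t')$, with entrants on their early tracks. This mass is nondecreasing in $u$, also for the marked follower. So $Y_e$ starts at $0$ and increases at rate at most $1$, without upward jumps. By the test, it reaches $S/3$ except with probability $\eps$. It the spends time at least $|J|$ in every interval $J\subseteq[0,S/3]$.

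Let $z$ be a point of a zone counted in $F^z$, and let $e$ be its child. With probability $S/(16\Delta)$, its rank lies in $[y_0+S/8,\,y_0+S/4]$. By (S1) and (S2), $h'(z)$ is then at least $3S/K$ from both ends of the interval of $e$. The entrant $e$ comes first with probability at least $1/(2q)$. In that case $z$ is covered during the first turn, between the two dummy parts, at a rank $\rho\le S/4+2S/B^2$ that does not depend on $u$.

With further probability at least $\Delta'/S$, we have $|Y_e(u)-\rho|\le\Delta'/2$. Then $t'$ lies in the first turn, and $z$ contributes $\omega(z)/(2c\Delta')$ to $F'$. Multiplying these factors and using $\Phi'\ge F'/2$,
\[
\E[\Phi';\text{not quiet}]\ge\frac{F^z}{64qc}-\eps=2F^z-\eps .
\]
Together with~\eqref{eq:quiet}, this gives~\eqref{eq:gain}.

\emph{New followers.} Condition on everything but $\zeta_0$. A point $z$ of the leader is counted on an early track at $t'$ only if the left end of the piece lies in a certain interval of length at most $2\delta'$. By (S1), this has probability at most $3D\delta'/(2\Delta)$. The same holds for late tracks and right ends. So fresh children contribute at most $3DF^z/c+\eps$ to $\E b$. A continuing point that we have not ignored can contribute only when $\mathcal G$ fails. This proves~\eqref{eq:loss}.
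\end{proof}

\subsection{Bounding the load seen by a follower}

\begin{lemma}\label{lem:condemn}
Let $x$ be always sheltered. The probability that $x$ belongs to a condemned follower at some level, having been central so far and never cut before, is $\eps$.
\end{lemma}

\begin{proof}
In this event, the segment of $x$ became old at some level $j$ and is condemned at some level $r<j$. In between, $x$ stays in old followers and nothing is condemned in its windows. Fix $j$ and $r$, and stop the process as soon as $x$ is cut, is not central, or departs from this scenario.

Take any family of the followers that became old at level $j$, and let $L_0$ be its peak load. At later levels, let $\mathcal F$ consist of its descendants and of all descendants of the leaders from level $j$ on. We show that, with probability $1-\eps$,
\begin{equation}\label{eq:claim}
\text{the peak load of $\mathcal F$ in the level-$r$ window of $x$ is at most }4L_0+Q .
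\end{equation}
For the empty family, this bounds the young peak load by $Q$. For the full family, it bounds the old peak load by $53Q$. So $x$ is not condemned at level $r$, and a union bound over $j,r$ proves the lemma.

Mark the segment of $x$, and fix in advance its shifts at all these levels. For $i>r$, let $t^{(i)}$ be the time at which its shifted path passes through $h(x)$. Let $t^{(r)}$ be the nominal time of $x$ plus a fixed offset, which is a multiple of $K\delta_r$ of size at most $3W_r$. We extend paths linearly if needed. Let $H_f$ be the weighted load of $f$ at time $t^{(i)}$, and define
\[
\Pi_i=\prod_{f\in\mathcal F\text{ unmarked}}(1+H_f/Q_0).
\]
Let $b_i\le Q_0$ be the weighted load at time $t^{(i-1)}$ of the unmarked followers that are children of the leader or of the marked segment in round $i$.

Call a round \emph{exceptional} if it is the first one, the last one, or one in which $x$ passes to a fresh child. There are at most $s+2$ such rounds. In every other round, $x$ is a passenger and $t^{(i-1)}$ is known in advance. Since $x$ is sheltered, Lemma~\ref{lem:drift} applies. As $0\le\Phi\le2$, telescoping shows that from any state, the expected sum of all later $b_i$ is at most $CQ_0s$. Apply Markov's inequality repeatedly, restarting each time the sum has grown by twice this bound. This gives
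\begin{equation}\label{eq:births}
\textstyle\sum_ib_i\le CQ_0\,s\log B\qquad\text{with probability at least }1-B^{-5}.
\end{equation}

Now let $f\in\mathcal F$ be unmarked. Let $H_1$ be the weighted load of its continuing child at $t^{(i-1)}$, and $H_2$ that of its fresh children on both tracks. Both are at most $Q_0$, so the children of $f$ contribute a factor at most
\[
(1+H_1/Q_0)\,e^{H_2/Q_0}\le1+(H_1+4H_2)/Q_0 .
\]
By Lemma~\ref{lem:shift} and $8\lambda/c=1$, this has mean at most $1+H_f/Q_0+\eps$. Given the grid, these factors are independent for different $f$. Hence
\[
\E\big[\Pi_{i-1}e^{-b_i/Q_0}\,\big|\,\text{past}\big]\le(1+\eps)\Pi_i .
\]
When $x$ passes to a fresh child, $t^{(i-1)}$ has two possible values given the grid, one for each track. Summing over both costs a factor $2$.

By Markov's inequality, with probability at least $1-B^{-5}$,
\[
\log\Pi_r\le L_0/Q_0+\textstyle\sum_ib_i/Q_0+C\log B .
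\]
At level $r$ all weights equal $1$, and $\sum_fH_f\le2Q_0\log\Pi_r$. Combine this with~\eqref{eq:births} and take a union bound over the $O(B^2)$ offsets. Interpolating between offsets costs a factor $2$, and the marked segment adds at most $D$. This proves~\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
By (S5) and Lemmas~\ref{lem:central} and~\ref{lem:condemn}, it remains to bound the probability that the generation of $x$ exceeds $s$. This requires that, starting from one of $N$ levels, $x$ pass $s$ times in a row from a follower to a fresh child and remain in a follower. Each time, $h(x)$ must lie within $\lambda S/K+\delta'$ of an endpoint of a piece. These endpoints form a uniformly shifted grid of step $S/K$, so this has conditional probability at most $3\lambda\le1/e$.
\end{proof}

\section{Repairing the Discontinuities}\label{s:repair}

Let $M=\ell^{C_1p}$, where the large constant $C_1$ is chosen before $C_0$. Moderate numbers are $\ell^{O(1)}$ with an absolute exponent. So (S4) and~\eqref{eq:break} give
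\begin{equation}\label{eq:M}
|T(y)-T(z)|\le M\,d(y,z)+C_2\,\sigma(y,z)\qquad\text{for all }y\ne z.
\end{equation}
Let $\sigma$ range over the $O(N)$ positive break scales. Say that $y$ is \emph{exposed at $\sigma$} if the ball of radius $2C_2\sigma/M$ around $y$ contains a pair with break scale $\sigma$, and no pair with a larger one. By~\eqref{eq:M}, $T$ then varies by at most $5C_2\sigma$ on this ball.

\begin{lemma}\label{lem:exposed}
Let $N_\sigma(x)$ count the points $y$ exposed at $\sigma$ with $|T(y)-T(x)|\le6C_2\sigma$. Then
\[
\E[N_\sigma(x);\ x\text{ good}]\le\ell^{O(1)}\sigma/M .
\]
A good point $x$ is not exposed at any scale, and $|T(x)-T(y)|\le CKd^*(x,y)$ for all $y$.
\end{lemma}

\begin{proof}
Let $\sigma=\Delta_i$. If $x$ is central, all points with times within $11C_2\Delta_i$ of $T(x)$ belong to its window and avoid the margins. No two of them have break scale $\Delta_i$, so $N_\sigma(x)=0$.

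Let $\sigma=S_i$. The ball around an exposed point $y$ lies in a single cut child and meets two slices. So $h'(y)$ is within $C\ell S_i/M$ of an endpoint of its entrant's interval. Only $O(1)$ slices are close enough to $T(x)$. The tracks checked in (d) cover these ranges of coordinates, so $N_\sigma(x)\le CK\ell S_i/M$. A good point is never cut, so it is not exposed at this scale.

Let $\sigma=W_i$. The ball around an exposed point $y$ lies in a single level-$i$ strand, so $y$ is not sheltered in round $i$. Moreover, $y$ belongs to a level-$i$ window within time $CW_i$ of the window of $x$. These windows hold $O(W_i)$ points. They depend only on the hierarchy at levels $i$ and above, and on the scheduling in earlier rounds. So (S5) gives the bound $\eps W_i$. A good point is sheltered, so it is not exposed at this scale either.

For the last claim we use~\eqref{eq:break}. If $\sigma(x,y)=W_i$, then $d(x,y)>W_i$. If $\sigma(x,y)=\Delta_i$, then $|T(x)-T(y)|\ge K\Delta_i/2$ by centrality, and the last term in~\eqref{eq:break} can be absorbed on the left. The scale $S_i$ cannot occur.
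\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\beta_\sigma(y)$ be the minimum of $d(y,z)+d(y,z')$ over pairs with break scale $\sigma$, or $\infty$ if there is none. Draw independent uniform variables $V_\sigma\in[1,2]$ and set
\[
w(y)=\max_\sigma\big(C_2V_\sigma\sigma-M\beta_\sigma(y)\big)_+,\qquad T^-(y)=\min_z\big(T(z)+2M\,d(y,z)\big).
\]
Both functions are $2M$-Lipschitz, and~\eqref{eq:M} gives $T-w\le T^-\le T$. If $w(y)>0$ and the maximum is attained at $\sigma$, then $y$ is exposed at $\sigma$. Indeed, distinct scales differ by a factor of at least $B$, so a pair with a larger break scale in the ball would give a larger term.

Apply Lemma~\ref{lem:noise} to $w$ with $\Lambda=n^{10}\ge\max w$ and $m=\lceil20\ell\rceil$, so that now $\Gamma=\ell^{O(1)}$. The ordering $\pi$ is obtained by sorting
\[
f=T^-+\xi,\qquad\text{which satisfies }|f-T|\le2w .
\]

\emph{A crude bound.} Let $J$ be a unit interval. A point $y$ can land in $J$ only if $T(y)$ is within $2w(y)$ of $J$. Grouping these points by the dyadic size of $w$, Lemma~\ref{lem:T} gives $\mu\le CK\ell$. Take a union bound over $O(n^{10})$ unit intervals. With probability at least $1/2$, the values of $f$ have density $\ell^{O(1)}$ at resolution $1$, and $f$ is $4M$-Lipschitz. We resample $\xi$ until both hold. Then, always,
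\begin{equation}\label{eq:crude}
|\pi(x)-\pi(y)|\le\ell^{O(1)}M\,d(x,y).
\end{equation}

\emph{The typical case.} Fix $x\ne y$. Let $\mathcal A$ be the event that both are good and that the $\log B$ bound in (S4) holds for them. It fails with probability at most $3\ell e^{-s}$. On $\mathcal A$, Lemma~\ref{lem:exposed} gives $w(x)=w(y)=0$. So $f(x)$ and $f(y)$ lie in the interval $J$ centered at $T(x)$ of length
\[
|J|=CK(\log B)\,d(x,y).
\]
By Lemma~\ref{lem:T}, at most $CK|J|$ points with $w\le|J|$ land in $J$. Let $Z$ count the points with $w>|J|$ that land there.

Any point $z$ that could be counted in $Z$ has $|T(z)-T(x)|\le3w(z)$. It is therefore counted in $N_\sigma(x)$ for the scale $\sigma$ attaining $w(z)$. The term of scale $\sigma$ in $w(z)$, before taking the positive part, is uniform on an interval of length $C_2\sigma$. Its reciprocal, restricted to the event that the term exceeds $1$, has mean at most $C\ell/\sigma$. By the first moment bound in Lemma~\ref{lem:noise}(ii),
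\[
\E[Z;\mathcal A]\le2\Gamma|J|\sum_\sigma\frac{C\ell}\sigma\,\E[N_\sigma(x);\ x\text{ good}]\le\ell^{O(1)}|J|/M .
\]
Also $Z\le\ell^{O(1)}|J|$ always. Hence $\E[Z^p;\mathcal A]\le\ell^{O(p)}|J|^p/M\le|J|^p$ when $C_1$ is large. Using~\eqref{eq:crude} outside $\mathcal A$,
\[
\E|\pi(x)-\pi(y)|^p\le(CK|J|)^p+3\ell e^{-s}\,\ell^{O(C_1p^2)}\,d(x,y)^p .
\]
For $C_0$ large, the last term is at most $d(x,y)^p$. The $L_p$ stretch is thus $O(K^2\log B)=s^{O(1)}$, as required.

It remains to treat the case $s^3>\ell$. There we take $T^-=0$ and $w=n$, and sort $f=\xi$. Now $\mu=1$ for every unit interval. By Lemma~\ref{lem:noise}, after resampling, both the density and the Lipschitz constant of $f$ are $\ell^{O(1)}\le s^{O(1)}$.
\end{proof}

\section{Conclusion}
A single semidefinite program determines the optimal 2-SUM value of any nonnegative similarity matrix up to $(\log\log n)^{O(1)}$, and a matching ordering can be found in polynomial time. No planted order or noise model is needed.

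Two questions remain open. We do not know whether a constant ratio is possible, either from~\eqref{eq:sdp} or by other means. It would also be useful to know whether a comparable guarantee can be obtained from eigenvector computations alone, for instance by a recursive scheme like the hierarchical ranking suggested in \cite{FAV}.

\section{Appendix}

We use the following consequence of \cite[Lemma 3.1]{MN}, which analyzes the partition of \cite{CKR}.

\begin{theorem}\label{th:padded}
Given an $n$-point metric space and $R>0$, one can sample in polynomial time a partition into cells of diameter at most $R$, such that each ball of radius $\rho\le R/8$ is split with probability at most $C(\rho/R)\log n$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Take $k=\lceil Cm\log\Lambda\rceil$ independent standard Gaussian vectors $\gamma_l$. For each $l$ and each $r\in2^{\mathbb Z}$, let $V_{r,l}:\reals\to[-1,1]$ interpolate linearly between independent uniform values at the integers. Let $\chi$ be the trapezoid function equal to $1$ on $[2,\Lambda]$ and to $0$ outside $[1,\Lambda+1]$. With $a=1/(Ck\log\Lambda)$, define
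\[
\xi(x)=a\sum_{r}\sum_{l=1}^k r\,\chi\Big(\frac{w(x)}r\Big)\,V_{r,l}\Big(\frac{\langle\gamma_l,x\rangle}r\Big).
\]
Each point involves $O(\log\Lambda)$ values of $r$, all at most $w(x)$. Each term changes between $x$ and $y$ by at most $|w(x)-w(y)|+2|\langle\gamma_l,x-y\rangle|$. This proves (i).

Let $A=16m/a$, and fix a sequence of at most $m$ points $x_1,x_2,\ldots\in P'$. Let $d_j$ be the distance from $x_j$ to the earlier points, with $d_1=\infty$, and put $\rho_j=\min(w(x_j),d_j)$. We claim that
\begin{equation}\label{eq:tuple}
\Prob\big(g(x_j)+\xi(x_j)\in J\text{ for all }j\big)\le2\prod_j\min(1,A|J|/\rho_j).
\end{equation}
For each $j$ with $\rho_j>A|J|$, choose a dyadic $r_j\in(\rho_j/(16m),\,\rho_j/(8m)]$. Then $\chi(w(x_j)/r_j)=1$. For each $l$, with probability at least $1/2$, we have $|\langle\gamma_l,x_j-x_i\rangle|\ge2r_j$ for all $i<j$. So every such $j$ has a suitable $l$, except with probability $m2^{-k}\le\Lambda^{-m}$. This is at most the product in~\eqref{eq:tuple}.

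For a suitable $l$, consider the value of $V_{r_j,l}$ at the integer nearest to $\langle\gamma_l,x_j\rangle/r_j$. It enters $\xi(x_j)$ with a coefficient of at least $ar_j/2$, and it does not affect any earlier point. Fix all other variables and integrate these in decreasing order of $j$. Each gives a factor at most $|J|/(ar_j)\le A|J|/\rho_j$. This proves~\eqref{eq:tuple}, and in particular $\E Z\le2A\mu$.

Now sum~\eqref{eq:tuple} over $x_m$, then $x_{m-1}$, and so on. The choices of $x_j$ with $d_j>w(x_j)$ contribute at most $A\mu$. The other choices lie within $\Lambda|J|$ of an earlier point. Since $X$ is spread, summing over dyadic annuli bounds their contribution by $CmA|J|\log\Lambda$. This proves (ii). In (iii), a point with $d_j>w(x_j)$ lies in a new cell, so it has the given color with conditional probability $1/q$.
\end{proof}

\end{document}
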